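# Learning Coefficients of Overfitted Multinomial Mixtures: An Exact Formula for Almost Every True Distribution and Eventual Affine Growth for All

Claude

*Autonomous unpublished manuscript*

**Abstract**—Matsuda and Watanabe found the learning coefficient of a mixture of two trinomial distributions when the true distribution has one component. We allow any numbers of categories and trials, and assume neither realizability nor identifiability of the components. The prior is of Dirichlet type, and the machine has enough components to reach the best mixture approximation of the true distribution. For almost every true distribution we give exact formulas for its learning coefficient and for that of its best approximation. Both are expressed through one polynomial in the parameter of a single component, and the second implies the theorem of Matsuda and Watanabe. For trinomial mixtures we classify this polynomial and evaluate the formulas. For every true distribution, we prove that the learning coefficient is an affine function of the number of components once that number is large.

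## 1. Introduction

A mixture with redundant components is a singular learning machine, and its generalization error cannot be found by counting parameters. Let $q$ be the true distribution, $p_\omega$ the machine and $\varphi$ the prior. Put

$$H(\omega)=\sum_x q(x)\log\frac{q(x)}{p_\omega(x)}-K_0,\qquad \zeta(z)=\int H(\omega)^z\varphi(\omega)\,d\omega,$$

where $K_0$ is the smallest Kullback information that the machine attains. The learning coefficient $\lambda$ is the supremum of the $c$ for which $\int H^{-c}\varphi\,d\omega$ converges, so that $-\lambda$ is the largest pole of $\zeta$. Under suitable conditions [11], [12], the average Bayes generalization error for $N$ samples is

$$G(N)=K_0+\frac{\lambda}{N}+o\Big(\frac1N\Big).\tag{1}$$

Matsuda and Watanabe [8] used weighted blowups to obtain $\lambda=3/2$ when two trinomial components learn one positive trinomial distribution. T. Watanabe and S. Watanabe [13] extended this to any number of categories and a Dirichlet prior on the two weights. Upper bounds for general mixtures are given in [15], and exact values for Bernoulli mixtures with one redundant component in [14]. The posterior behavior of redundant weights is studied in [10]. All these works take the true distribution to be a smaller mixture. For misspecified mixtures, posterior contraction rates are given in [4].

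In this paper the true distribution ranges over all distributions on the sample space. We assume a Dirichlet-type prior, and a number $l$ of components large enough to represent the best mixture approximation $p_0$ of $q$. We prove three results.

1. For almost every $q$, the learning coefficients of $q$ and of $p_0$ are given by exact formulas, for any numbers of categories and trials (Theorem 1). The values of $\lambda$ in [8] and [13] follow.
2. For trinomial mixtures, the singularities that enter these formulas can be listed completely (Theorem 2).
3. For every $q$, the learning coefficient is concave in $l$ beyond an explicit bound, and affine for all large $l$ (Theorem 3).

Our method uses the convexity of the set of all mixtures to reduce the Kullback information to a function of one component.

## 2. Bayes Learning

We first fix the framework and verify eq. (1) in it. The sample space has $M$ points, and distributions on it are vectors in $\mathbf R^M$. Let $\Delta=\{\theta\in\mathbf R^n:\theta_k\ge0,\ \sum\theta_k=1\}$. In Sections 2 and 3, a component is a distribution $P(\theta)$, $\theta\in\Delta$, whose entries are nonconstant polynomials that are positive inside $\Delta$. For $e\in\mathbf R^M$ we write $e(\theta)=e\cdot P(\theta)$. The symbols $\lesssim$ and $\asymp$ denote bounds up to positive constants.

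1. The learning machine is $p_\omega=\sum_{i=1}^l a_iP(\theta_i)$. Its parameter $\omega=(a_i,\theta_i)_{i\le l}$ ranges over the set $\Omega_l$ given by $a_i\ge0$, $\sum a_i=1$, $\theta_i\in\Delta$.

2. The prior is a smooth positive function times
$$\prod_{i=1}^l\Big(a_i^{\alpha-1}\prod_{k=1}^n\theta_{ik}^{\beta_k-1}\Big),$$
where $\alpha,\beta_1,\dots,\beta_n>0$ are fixed. The uniform prior has $\alpha=\beta_k=1$.

3. With $\langle\cdot\rangle$ denoting the posterior mean given $N$ independent samples from $q$,
$$G(N)=\mathbb E\sum_x q(x)\log\frac{q(x)}{\langle p_\omega(x)\rangle}.$$

Let $\mathcal C$ be the convex hull of $P(\Delta)$, and let $p_0$ minimize the Kullback information from $q$ over $\mathcal C$. By strict convexity, $p_0$ is unique and positive on the support $Y$ of $q$. Let $l(q)\le M$ be the least number of components of a minimizer. **We always assume $l\ge l(q)$**, and write $\lambda_l(q)$ for the learning coefficient.

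Put $D_x=1-q(x)/p_0(x)$ on $Y$ and $D_x=1$ off $Y$. The polynomial $D(\theta)$ is the derivative of the Kullback information at $p_0$ toward $P(\theta)$. Up to sign it is Lindsay's gradient function [6]. It satisfies

$$D(\theta)\ge0\ \text{ on }\Delta,\qquad D\cdot p_0=0 .$$

Conversely, by convexity, a point $p_0\in\mathcal C$ whose $D(\theta)$ is nonnegative is a minimizer.

For $p\in\mathcal C$ put $u_x=p(x)/p_0(x)-1$ for $x\in Y$, and

$$t=D\cdot p=-\sum q(x)u_x\ge0,\qquad \|u\|^2=\sum q(x)u_x^2,\qquad E=t+\tfrac12\|u\|^2 .$$

With $\psi(u)=u-\log(1+u)$ we have

$$H=t+\sum q(x)\psi(u_x).\tag{2}$$

Thus $H\gtrsim E$, and $H\asymp E$ where $E$ is small. At $p=p_\omega$, the function $E$ is a polynomial in $\omega$.

For $h\ge0$, the *threshold* $\tau_\omega(h)$ is the supremum of the $c\ge0$ for which $h^{-c}\varphi$ is integrable near $\omega$ in $\Omega_l$. It is $0$ if $h$ vanishes identically near $\omega$. By compactness,

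$$\lambda_l(q)=\min_{\omega:\,E(\omega)=0}\tau_\omega(E).\tag{3}$$

For analytic functions of disjoint sets of variables, the threshold of a sum is the sum of the thresholds, and that of a product is their minimum.

We use Hironaka's theorem in the following form [1], [11]. Given finitely many nonzero analytic functions near a point, there is a proper analytic map from a manifold onto a neighborhood, invertible off a null set, which turns each function and the Jacobian locally into a monomial times a nonvanishing function. We always include $a_i$ and $\theta_{ik}$ among the functions. The preimage of $\Omega_l$ is then locally a union of orthants, up to a null set.

The next statement is Watanabe's law [11], [12]. We adapt his proof, because here $H$ may be infinite on the boundary and the prior has real exponents.

**Proposition 1** *For every $q$ and every $l\ge l(q)$, eq. (1) holds with $\lambda=\lambda_l(q)$. The prior probability of $\{E\le\varepsilon\}$ is $\varepsilon^{\lambda+o(1)}$ as $\varepsilon\to0$.*

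**Proof.** *Scaling of the prior.* Resolve $E$, $t$ and the $u_x$, omitting $t$ if it is identically zero. A partition of unity reduces integrals over $\Omega_l$ to finitely many unit cubes. On each, $E$ is $y^k$ times a positive function, and $\varphi\,d\omega=\chi(y)y^{b-1}dy$ with $\chi\ge0$ continuous and $\chi(0)>0$. The ratios $u_x/\sqrt E$ and $t/E$ are bounded and are monomials up to units, so they are continuous.

The least $b_i/k_i$ is $\lambda$. Let $\kappa$ be the largest number of indices attaining it in one cube. In such a cube, call the corresponding variables $y'$ and the others $y''$. The image of $y'^{\,b'-1}dy'$ under $z=y'^{\,k'}$ is a constant times $z^{\lambda-1}|\log z|^{\kappa-1}dz$. The region where some $y_i'$ stays away from zero contributes a smaller order. Hence, for continuous $\Psi$ of compact support, dominated convergence gives

$$\frac{N^\lambda}{(\log N)^{\kappa-1}}\int\Psi(Ny^k,y)\,y^{b-1}dy\ \to\ \mathrm{const}\iint\Psi(z,0,y'')\,z^{\lambda-1}y''^{\,b''-\lambda k''-1}dz\,dy''.$$

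The other cubes contribute zero in the limit. This proves the second assertion.

Put $v=\sqrt N u$, $w=Nt$ and $R=NE$. Let $\rho_N$ be the image of $N^\lambda(\log N)^{1-\kappa}\varphi\,d\omega$ under $(v,w)$. We have shown that $\rho_N$ converges vaguely to a nonzero measure $\rho$, and that $\rho_N\{R\le r\}\lesssim r^\lambda$ for $r\ge1$. The convergence holds along real $N$, so

$$\int\Psi(\sqrt c\,v,cw)\,d\rho=c^{-\lambda}\int\Psi\,d\rho\qquad(c>0).\tag{4}$$

Since $\sum q(x)v_x=-w/\sqrt N$, the measure $\rho$ is carried by $\sum q(x)v_x=0$.

*Limit of the posterior.* Let $N_x$ be the sample counts and $\xi_x=(N_x-Nq(x))/\sqrt N$. The event $|\xi|>N^{1/4}$ has probability $O(e^{-c\sqrt N})$. It can be ignored: a predictive probability is at least the marginal likelihood of $N+1$ samples, which is at least $e^{-CN}$.

Outside this event, the log likelihood ratio is $-w+\xi\cdot v-\sum N_x\psi(u_x)$. For large $N$ it is at most $-cR+C|\xi|^2$, and on $\{R\le1\}$ it is at least $-C(1+|\xi|^2)$. Therefore $\langle e^{cR/2}\rangle\le e^{C'(1+|\xi|^2)}$, and Jensen's inequality gives $\langle R\rangle\lesssim1+|\xi|^2$. In particular $\langle u\rangle=O(N^{-1/4})$.

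These bounds control the tails and give uniform integrability. By eq. (2) and the central limit theorem,

$$N(G(N)-K_0)\to\mathbb E\big[\langle w\rangle+\tfrac12\|\langle v\rangle\|^2\big].\tag{5}$$

On the right, $\xi$ is Gaussian with covariance $\mathrm{diag}(q)-qq^T$, and $\langle\cdot\rangle$ refers to the normalized measure $e^{-w+\xi\cdot v-\|v\|^2/2}d\rho$.

Apply eq. (4) to this exponential and differentiate at $c=1$. We get $\langle w+\frac12\|v\|^2-\frac12\xi\cdot v\rangle=\lambda$. Gaussian integration by parts gives $\mathbb E\,\xi\cdot\langle v\rangle=\mathbb E[\langle\|v\|^2\rangle-\|\langle v\rangle\|^2]$. Hence the limit in eq. (5) is $\lambda$. ∎

## 3. Proposed Method

Lemmas 1 and 2 separate the regular directions of the Kullback information for a typical $q$. Lemmas 3 and 4 describe the effect of adding components, for any $q$.

### Generic slices

The first lemma is a real counterpart of the generic restriction theorem for multiplier ideals [5, Section 9.5].

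**Lemma 1** *Let $h\ge0$ and $\pi$ be analytic on a relatively open subset of $\Omega_l$, with $\pi$ taking values in $\mathbf R^d$. There is a null set $B\subset\mathbf R^d$, empty if $d=0$, with the following property. If $h(\omega)=0$, $\pi(\omega)=z\notin B$ and $\gamma>0$, then*

$$\tau_\omega\big(h^\gamma+|\pi-z|^2\big)=\frac d2+\frac{\tau_\omega(h)}{\gamma}.$$

**Proof.** Cover the domain by countably many local resolutions $\Phi$ of $h$. Where $h$ vanishes identically, resolve only $a_i$ and $\theta_{ik}$. Let $B$ consist of the critical values of the restrictions of $\pi\circ\Phi$ to all coordinate subspaces of a countable family of charts. By Sard's theorem, $B$ is null.

Take a point above $\omega$ in the closure of an orthant lying over $\Omega_l$. Let $y_I$ be the coordinates that vanish there. The restriction of $\pi\circ\Phi$ to $\{y_I=0\}$ is a submersion at this point. So we may replace $d$ of the other coordinates by $v=\pi\circ\Phi-z$ and keep $y_I$.

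In these coordinates the domain is a union of orthants in $y_I$, the measure has density $\asymp|y_I|^{b-1}$, and $h\asymp|y_I|^k$ or $h=0$. The threshold of $h^\gamma+|v|^2$ is therefore $d/2$ plus $1/\gamma$ times that of $h$. Take the minimum over the compact fiber above $\omega$. ∎

**Example 1** *Let $h=\omega_1^2$ and $\pi=\omega_2^2$ on the plane, with Lebesgue measure. The threshold of $h+(\pi-z)^2$ at its zeros is $1$ for $z>0$, but $3/4$ for $z=0$. So the set $B$ is needed.*

### The best approximation of a typical distribution

For positive $q$, define a face of $\mathcal C$ and a cone by

$$F=\{p\in\mathcal C:D\cdot p=0\},\qquad \mathcal N=\{e: e(\theta)\ge0\text{ on }\Delta,\ e\cdot p_0=0\},$$

and put

$$f=\dim F,\qquad s=M-1-\dim\mathcal N .\tag{6}$$

If $Z$ is the zero set of $D$ in $\Delta$, then $F$ is the convex hull of $P(Z)$. Its annihilator $F^\perp$ consists of the $e$ with $e(\theta)=0$ on $Z$, and has dimension $M-1-f$.

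The maps $q\mapsto p_0$ and $q\mapsto D$ are semialgebraic. Hence, apart from a null set, the positive distributions are covered by countably many open sets $O$ on which both maps are analytic of constant rank. We shrink each $O$ so that $\mathcal S=p_0(O)$ is an analytic graph over an open subset of a linear space $T\subset\mathbf 1^\perp$. For $p$ whose orthogonal projection on $T$ lies in that subset, let $\hat p$ be the point of $\mathcal S$ with the same projection.

The next lemma is a form of the generic strict complementarity and partial smoothness found by Bolte, Daniilidis and Lewis [2] for semialgebraic convex programs. We prove the form we need.

**Lemma 2** *For every $q\in O$ the following hold.*

(a) *The points $p_0$ and $D$ lie in the relative interiors of $F$ and $\mathcal N$. The differential of $q\mapsto D$ has image $F^\perp$, and $\dim\mathcal S=s$.*

(b) *Each $e\in F^\perp$ satisfies $e(\theta)^2\lesssim D(\theta)$ on $\Delta$.*

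(c) *For $p\in\mathcal C$ near $p_0$, we have $E\asymp|p-\hat p|+|\hat p-p_0|^2$.*

**Proof.** (a) We take products and inequalities of vectors entrywise. By the characterization of minimizers, the fibers through $q$ of the maps $D$ and $p_0$ are

$$\{p(\mathbf 1-D):p\in F,\ p>0\}\quad\text{and}\quad\{p_0(\mathbf 1-e):e\in\mathcal N,\ e<\mathbf 1\}.\tag{7}$$

By constancy of rank, both are manifolds without boundary near $q$. A convex set has this property only at relative interior points. This proves the first claim, and shows that the two ranks are $M-1-f$ and $s$.

For $p\in F$, the function $q'\mapsto D(q')\cdot p$ is nonnegative and vanishes at $q$. So the image of the differential of $D$ lies in $F^\perp$, and equals it by dimension. In the same way, the tangent space of $\mathcal S$ at $p_0$ is $\mathcal N^\perp\cap\mathbf 1^\perp$.

(b) By (a) there is a curve $D+ce+O(c^2)$ of polynomials that are nonnegative on $\Delta$. Thus $D(\theta)+ce(\theta)+Cc^2\ge0$ for small $|c|$. Take $C$ large and $c=-e(\theta)/(2C)$.

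(c) Near $q$ use coordinates $(p',y)$, where $p'\in\mathcal S$ is the best approximation and $q=(p_0,0)$. By eq. (7), the derivative $A=\partial_yD$ at $q$ maps onto the span of $\mathcal N$. Put $w=p-\hat p$. Since $D(\hat p,y)\cdot\hat p=0$,

$$0\le D(\hat p,y)\cdot w\le D\cdot w+Ay\cdot w+C\big(|y|^2+|\hat p-p_0|\big)|w| .$$

The vector $w$ lies in $T^\perp\cap\mathbf 1^\perp$, which meets the tangent space $\mathcal N^\perp\cap\mathbf 1^\perp$ only at zero. We can therefore choose the direction of $y$ so that $Ay\cdot w\le-c|y||w|$. Fix a small $|y|$, and then take $p$ close to $p_0$. This gives $D\cdot w\asymp|w|$.

Finally $0\le D\cdot\hat p\lesssim|\hat p-p_0|^2$, because this function on $\mathcal S$ has its minimum $0$ at $p_0$. The claim follows from $E\asymp D\cdot w+D\cdot\hat p+|p-p_0|^2$. ∎

### Adding a component

For positive weights $a_i$, not necessarily of sum one, define the ellipsoid

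$$\Lambda(a,\theta)=\Big\{\sum c_ia_iP(\theta_i):\sum c_i^2\le1\Big\}.$$

Let $\sigma$ be the measure $b^{\alpha-1}\prod_k\eta_k^{\beta_k-1}\,db\,d\eta$ on $(0,\infty)\times\Delta$, and put

$$U(\omega)=\sigma\{(b,\eta):bP(\eta)\in\Lambda(\omega)\}.$$

This measures the extra components that can be absorbed by changing only the weights of $\omega$. The condition forces $b\le1$, so $U$ is bounded. Replacing $\Lambda$ by $c\Lambda$ multiplies $U$ by $c^\alpha$.

**Lemma 3** *Let $l\ge17M$ and $j\ge0$. Uniformly in Borel sets $B\subset\mathbf R^M$,*

$$\int_{\Omega_{l+1}}1_B(p_{\omega'})\,U(\omega')^j\,\varphi\,d\omega'\ \asymp\ \int_{\Omega_l}1_B(p_\omega)\,U(\omega)^{j+1}\,\varphi\,d\omega .$$

**Proof.** Fix $\theta_1,\dots,\theta_l,b,\eta$, and consider positive weights $a$ with

$$bP(\eta)\in\tfrac14\Lambda(a,\theta).\tag{8}$$

Let $\bar a_i$ be the power of two with $\bar a_i\le a_i<2\bar a_i$. Let $\delta$ be the solution of $\sum\delta_iP(\theta_i)=bP(\eta)$ that minimizes $\sum(\delta_i/\bar a_i)^2$. Then $\sum\delta_i=b$, and eq. (8) gives $|\delta_i|\le a_i/2$.

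The maps $a\mapsto a\pm\delta$ are translations on each dyadic box. They change each weight by a factor in $[1/2,3/2]$, so they are at most $3^l$-to-one and change the prior density by a bounded factor. They also change the ellipsoid by a bounded factor. By eq. (8), so does adjoining the component $(b,\eta)$.

The map $(a,\theta,b,\eta)\mapsto(a-\delta,\theta,b,\eta)$ sends a point of $\Omega_l$, together with a pair $(b,\eta)$ satisfying eq. (8), to a point of $\Omega_{l+1}$ with the same mixture. These pairs have $\sigma$-measure $4^{-\alpha}U(\omega)$. This proves $\gtrsim$.

Conversely, suppose the last component $(b,\eta)$ of $\omega'\in\Omega_{l+1}$ satisfies eq. (8) relative to the first $l$. Then $\omega=(a+\delta,\theta)$ lies in $\Omega_l$, gives the same mixture, and has $bP(\eta)\in\Lambda(\omega)$. This proves $\lesssim$ for such $\omega'$.

It remains to show that every $\omega'$ with positive weights is of this kind after a permutation. Let $\Pi$ be the orthogonal projection of $\mathbf R^{l+1}$ onto the space of linear relations among the vectors $v_i=a_iP(\theta_i)$. Its trace is at least $l+1-M$, so some $\Pi_{ii}\ge16/17$. Its $i$th column expresses $v_i$ as a combination of the other vectors. The squares of the coefficients sum to $(1-\Pi_{ii})/\Pi_{ii}\le1/16$, which is eq. (8). ∎

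To integrate powers of $U$ we follow the method of [3]. Below, *subanalytic* means globally subanalytic, which includes semialgebraic.

We call a sequence $(F_k)_{k\ge1}$ of functions on a bounded box *of power type* if, almost everywhere,

$$c_kS_k\le F_k\le C_k(\log\Gamma)^{C_k}S_k,\qquad S_k=\sum_i1_{A_i}\prod_jg_{ij}^{\,s_{ij}(k)}.$$

Here $c_k,C_k>0$, the sum and products are finite, and the $s_{ij}$ are real affine functions. The sets $A_i$ and the functions $g_{ij}>0$ and $\Gamma\ge3$ are subanalytic and independent of $k$.

**Lemma 4** *Let $F_k(x,y)$, with $y\in\mathbf R$, be of power type. If each $\int F_k\,dy$ is finite almost everywhere, then the sequence of these integrals is of power type.*

**Proof.** The preparation theorem [7], [9] gives a finite subanalytic partition, compatible with the $A_i$, with the following property. Each piece that is not null has the form

$$x\in A,\qquad \gamma_0(x)<z<\gamma_1(x),\qquad z=\pm(y-c(x)),$$

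where either $\gamma_0\equiv0$ or $\gamma_0>0$. On it, each $g_{ij}$ and $\Gamma$ is comparable to a positive subanalytic function of $x$ times a rational power of $z$.

The partition does not depend on $k$. Each term of $S_k$ becomes a product of powers of functions of $x$, times $z^{r-1}$ with $r=r(k)$ affine. If $\gamma_0\equiv0$, finiteness forces $r>0$, and $\int z^{r-1}dz\asymp\gamma_1^r$. Otherwise

$$\int z^{r-1}dz\asymp(1-\gamma_0/\gamma_1)(\gamma_0^r+\gamma_1^r),$$

up to a factor between $1$ and $1+\log(\gamma_1/\gamma_0)$.

Let $\Gamma'$ be $3$ plus the sum of all the positive functions of $x$ that occurred and of their reciprocals. In both cases the logarithmic factors multiply the integral by at most a constant times a power of $\log\Gamma'$. ∎

## 4. Application to Mixture of Multinomial Distributions

Let $m\ge1$ trials fall into $n\ge2$ categories. Then

$$P_x(\theta)=\frac{m!}{x_1!\cdots x_n!}\prod_k\theta_k^{x_k},\qquad \sum_k x_k=m,\qquad M=\binom{m+n-1}{n-1}.$$

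The map $e\mapsto e(\theta)$ identifies $\mathbf R^M$ with the forms of degree $m$.

For $z\in\Delta$, let $\tau(z)$ be the threshold of $D(\theta)$ at $z$ for the measure $\prod_k\theta_k^{\beta_k-1}d\theta$. It takes finitely many values. It is infinite off $Z$, and identically zero if $D=0$. Put $\mu=\min\{\alpha,\min_z\tau(z)\}$ and

$$T_l=\min\Big\{\sum_{j=1}^k\tau(z_j)+(l-k)\mu\ :\ k\le l,\ \ p_0=\sum_{j=1}^kc_jP(z_j),\ \ c_j>0\Big\}.\tag{9}$$

The only singularities involved are those of one polynomial of degree $m$ in $n-1$ variables, which does not depend on $l$.

**Theorem 1** *For Lebesgue almost every $q$ and all $l\ge l(q)$,*

$$\lambda_l(q)=\frac f2+T_l,\qquad\qquad \lambda_l(p_0)=\frac{f+s}{4}+\frac{T_l}{2},\tag{10}$$

*where $f$, $s$ and $T_l$ are computed from $q$ by eqs. (6) and (9). The generalization error for either true distribution is given by eq. (1).*

**Proof.** It suffices to fix $l$ and one of the sets $O$, and to consider the $q\in O$ with $l(q)\le l$. For both true distributions, the zero set in eq. (3) is $\Omega^*=\{\omega:p_\omega=p_0\}$.

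*The first formula.* Put

$$h(\omega)=D\cdot p_\omega=\sum_ia_iD(\theta_i),$$

and let $\pi$ be the orthogonal projection onto the $f$-dimensional space parallel to $F$. The orthogonal complement of this space is $F^\perp+\mathbf R\mathbf 1$. For $e\in F^\perp$, Lemma 2(b) gives

$$\big(e\cdot(p_\omega-p_0)\big)^2\le\sum_ia_ie(\theta_i)^2\lesssim h(\omega).$$

Since $\mathbf 1\cdot(p_\omega-p_0)=0$, we obtain

$$E\asymp h(\omega)+|\pi p_\omega-\pi p_0|^2.\tag{11}$$

Near a point of $\Omega^*$, eliminate one positive weight. The prior is then comparable to a product measure, and $h$ to a sum of functions of disjoint variables. A component of positive weight contributes $\tau(\theta_i)$ to $\tau_\omega(h)$. A component of zero weight contributes $\min\{\alpha,\tau(\theta_i)\}$, and its position is unrestricted in $\Omega^*$. Thus

$$\min_{\omega\in\Omega^*}\tau_\omega(h)=T_l .$$

Now let $q$ move in a fiber of $q\mapsto D$. The functions $h$ and $\pi$ stay fixed, and by eq. (7), $\pi p_0$ is an affine coordinate on the fiber. Lemma 1 and eq. (11) give the first formula at almost every point of each fiber.

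The set where the formula fails is Borel. Indeed, $\lambda_l(q)$ and $T_l$ are determined by the convergence of

$$\int E^{-c}\varphi\,d\omega\qquad\text{and}\qquad\int_{|p_\omega-p_0|<\delta}h^{-c}\varphi\,d\omega$$

for rational $c$ and $\delta$. By Fubini's theorem the set is null.

*The second formula.* Let $\pi_T$ be the orthogonal projection on $T$, and put $h_1(\omega)=|p_\omega-\hat p_\omega|^2$. These depend on $O$ but not on $q\in O$. By Lemma 2(c), near $\Omega^*$ the function $E$ of $q$ is comparable to

$$h_1^{1/2}+|\pi_Tp_\omega-\pi_Tp_0|^2 .$$

For the true distribution $p_0$, the function $E$ is comparable to $|p_\omega-p_0|^2$, and hence to

$$h_1+|\pi_Tp_\omega-\pi_Tp_0|^2 .$$

The map $q\mapsto\pi_Tp_0$ is a submersion, so for almost every $q$ its value avoids the null set of Lemma 1. With $c=\min_{\Omega^*}\tau_\omega(h_1)$, we get $\lambda_l(q)=s/2+2c$ and $\lambda_l(p_0)=s/2+c$. Eliminating $c$ gives the second formula. ∎

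**Example 2** *Let $m\ge2$ and let $z$ be an interior point of $\Delta$. Then*

$$\lambda_l(P(z))=\frac{n-1}2+\frac{l-1}{2}\min\Big\{\alpha,\frac{n-1}2\Big\}.\tag{12}$$

*For $l=2$ this is the value in [13]. If also $n=3$ and $\alpha=1$, it is the value $3/2$ of [8].*

To derive this, take $p_0=P(z)$. The cone $\mathcal N$ spans the forms with a double zero at $z$, so $\dim\mathcal N=M-n$. Its relative interior consists of forms comparable to $|\theta-z|^2$. By eq. (7), the $q$ whose best approximation is some such $P(z)$ form a semialgebraic set of dimension $(n-1)+(M-n)=M-1$. Theorem 1 therefore applies for some $z$, with $f=0$, $s=n-1$ and $\tau(z)=(n-1)/2$. This gives eq. (12) for that $z$.

For a positive vector $c$, replace $\theta_{ik}$ by $c_k\theta_{ik}$ and $a_i$ by $a_i(c\cdot\theta_i)^m$, and normalize. This diffeomorphism of $\Omega_l$ changes the prior by a bounded factor. It replaces $p_\omega(x)$ by the normalization of $c^xp_\omega(x)$. So eq. (12) passes to every interior $z$.

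We now evaluate eq. (10) for trinomial mixtures, the model of [8]. For $J\subset\{1,2,3\}$ write $\theta^J=\prod_{j\in J}\theta_j$. Let $i(z)$ be the number of zero coordinates of $z$.

**Theorem 2** *Let $n=3$. For almost every $q$ and all $l\ge l(q)$, either $D=0$ and $\lambda_l(q)=(M-1)/2$, or one of the following holds for some $J$.*

(A) *$D=\theta^Jg^2$ with $k=\deg g\ge1$. The curve $g=0$ is smooth, meets the interior of $\Delta$, avoids the vertices and is transversal to the edges. Then*

$$f=M-1-\binom{k+2}2,\qquad s=M-2 .$$

*At $z\in Z$, the value $\tau(z)$ is the least of the numbers $\beta_j$ with $j\in J$ and $z_j=0$, together with $1/2$ if $g(z)=0$.*

(B) *$D=\theta^Jh$ with $d=\deg h$. The form $h$ has a finite number $r$ of zeros in $\Delta$, and $\theta^J$ vanishes at none of them. Then*

$$f=M-1-\binom{d+2}2+r,\qquad \tau(z)=1-\frac{i(z)}2+\sum_{j:\,z_j=0}\beta_j\quad\text{if }h(z)=0 .$$

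*At the other points of $Z$, $\tau(z)=\min\{\beta_j:j\in J,\ z_j=0\}$. The number $M-1-s$ is the dimension of the space of forms of degree $d$ that vanish at each of the $r$ zeros, together with their first derivatives along the smallest face of $\Delta$ containing it.*

*In particular, for the uniform prior,*

$$\lambda_l(q)=\frac{f+l+b}{2}\ \text{ in case (A)},\qquad \lambda_l(q)=\frac f2+l+\frac12\sum_{z\in\Delta:\,h(z)=0}i(z)\ \text{ in case (B)}.$$

*Here $b$ is the least number of components off the curve in a representation of $p_0$ with at most $l$ components. It is zero if $J=\emptyset$.*

**Proof.** If $D=0$, then $f=M-1$ and $T_l=0$. Let $D\ne0$ and $q\in O$.

*Factorization.* Let $J$ be the set of $j$ with $\theta_j\mid D$. Let $g$ be the product of the other distinct real irreducible factors of $D$ that have infinitely many zeros in $\Delta$. Each of these changes sign across an interior arc, so it occurs in $D$ to an even power. Hence

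$$D=\theta^Jg^2h,\qquad h\ge0\text{ on }\Delta .$$

Since $D$ lies in the relative interior of $\mathcal N$, every nonnegative form of degree $m$ vanishing on $Z$ is $\lesssim D$. If $h$ had infinitely many zeros in $\Delta$, it would have a factor $w$ equal to some $\theta_j$ or to the square of a factor of $g$. The form $(D/w)(\theta_1+\theta_2+\theta_3)^{\deg w}$ would then violate this bound. So $h$ has finitely many zeros in $\Delta$. Let $Z'$ consist of those at which $\theta^Jg\ne0$.

All these data can be chosen semialgebraically in $q$. After removing a null set, $g$, $h$ and the zeros of $h$ in $\Delta$ are locally analytic in $q$. We may also assume that the following are locally constant: $J$, the degrees, the face containing each zero, and whether the derivative of $h$ there in each edge direction vanishes.

Let a dot denote differentiation along a curve in $q$. Then $\dot D=\theta^Jg(2h\dot g+g\dot h)$. By Lemma 2(a), $\dot D$ runs through all forms of degree $m$ vanishing on $Z$. With $k=\deg g$ and $d=\deg h$, we conclude:

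$$\text{every form of degree }k+d\text{ vanishing on }Z'\text{ equals some }2h\dot g+g\dot h.\tag{13}$$

*Interpolation on $Z'$.* Suppose $d\ge1$. We use the classical fact that the singular points of a reduced complex plane curve of degree $\delta$ impose independent conditions on forms of any degree at least $\delta-2$. It follows from the adjoint ideal sequence [5, Section 9.3.E] twisted by $\mathcal O(1)$.

The form $h(x_1^2,x_2^2,x_3^2)$ has finitely many real projective zeros. They are therefore singular points of its reduced curve, and forms of degree $2d-2$ take arbitrary values on them. Averaging over the sign changes of the $x_j$, we obtain real forms $L_z(\theta)$ of degree $d-1$, for $z\in Z'$, equal to $1$ at $z$ and to $0$ on the rest of $Z'$.

It follows that the forms of degree $k+d$ vanishing on $Z'$ have two properties.

(i) Their gradients in the plane of $\Delta$ at a given $z\in Z'$ are arbitrary. To see this, multiply $L_z$ by a linear form vanishing at $z$ and by $(\sum\theta_j)^k$.

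(ii) They have no common zero $y\notin Z'$ in the complex projective plane. Take a real linear form $\ell$ with $\ell(y)\ne0$. If some $L_z(y)\ne0$, multiply $L_z\ell^k$ by a linear form vanishing at $z$ but not at $y$. Otherwise use $\ell^{k+d}-(\sum\theta_j)^{k+1}\sum_z\ell(z)^{k+d}L_z$.

If $k\ge1$ and $d\ge1$, then $g$ and $h$ have a common complex projective zero, which is not in $Z'$. This contradicts eq. (13) and (ii). Hence $k=0$ or $d=0$.

*Case (A): $d=0$ and $k\ge1$.* Absorb $\sqrt h$ into $g$. By eq. (13), $q\mapsto g$ is a submersion. So for almost every $q$ the curve is smooth, avoids the vertices and is transversal to the edges. Then $D$ and the prior have normal crossings, which gives $\tau$.

The forms vanishing on $Z$ are the multiples of $\theta^Jg$, which gives $f$. The nonnegative ones are multiples of $D$, so $\dim\mathcal N=1$.

*Case (B): $g=1$.* If $d=0$, the claims are immediate, so let $d\ge1$. Since $h$ stays nonnegative as $q$ varies, $\dot h$ vanishes at every zero of $h$ in $\Delta$. By eq. (13) and (ii), all these zeros lie in $Z'$. By (i) and Lemma 2(b), $D\gtrsim|\theta-z|^2$ near each $z\in Z'$.

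Suppose $z$ lies inside an edge and $\nabla h(z)=0$. This equation persists for nearby $q$, so $\nabla\dot h(z)=-\nabla^2h(z)\dot z$, with $\dot z$ parallel to the edge. Then $\nabla\dot h(z)$ is confined to a line, contrary to eq. (13) and (i). At a vertex, a vanishing derivative along an edge would likewise persist and contradict (i). Hence the inward derivatives are positive, and near every $z\in Z'$,

$$D\asymp|\theta-z|^2+\sum_{j:\,z_j=0}\theta_j .$$

This gives $\tau(z)$ and the stated description of the span of $\mathcal N$. The forms vanishing on $Z$ are $\theta^J$ times the forms of degree $d$ vanishing on $Z'$. These $r$ conditions are independent, which gives $f$.

*The uniform prior.* In case (A), $\mu=1/2$, and $\tau$ is $1/2$ on the curve and $1$ on the rest of $Z$. So $T_l=(l+b)/2$.

In case (B), $\mu=1$, and $\tau$ is $1+i(z)/2$ on $Z'$ and $1$ on the rest of $Z$. For $z\in Z'$, the form $\theta^JL_z\sum\theta_j$ is positive at $z$ and zero on the rest of $Z$. Its pairing with the relative interior point $p_0$ of $F$ is therefore positive. So every representation of $p_0$ uses every $z\in Z'$, and $T_l=l+\frac12\sum_{z\in Z'} i(z)$. ∎

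**Example 3** *Let $n=3$ and $m=2k$, with the uniform prior. By eq. (7), the $q$ in case (A) with $J=\emptyset$ form a semialgebraic set of dimension $\binom{k+2}2+f=M-1$, hence of positive measure. For almost all of them and all $l\ge l(q)$,*

$$\lambda_l(q)=\frac{3k(k+1)-2}{4}+\frac l2 .$$

*Here the components of $p_0$ are not identifiable, since any point of the curve in $\Delta$ occurs in some representation. For $m=4$ we get $\lambda_l(q)=4+l/2$ and $\lambda_l(p_0)=(21+l)/4$. Counting parameters would give $(3l-1)/2$.*

By Carathéodory's theorem, at most $f+1$ points are needed in eq. (9). So the coefficients in Theorem 1 are affine in $l$ for $l\ge f+1$. The last theorem shows that eventual affine growth has no exceptions.

**Theorem 3** *Let $n$ and $m$ be arbitrary. Let $q$ be any distribution, realizable or not, with zero probabilities allowed. There are finitely many pairs of real numbers $(A_j,B_j)$ such that*

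$$\lambda_l(q)=\min_j\,(A_jl+B_j)\qquad\text{for all }l>17M .$$

*In this range $\lambda_l(q)$ is nondecreasing and concave, and it is affine for all sufficiently large $l$.*

**Proof.** Put $l_0=17M$. The function $E$ depends on $\omega$ only through $p_\omega$. Applying Lemma 3 $k$ times, we see that the prior probability of $\{E\le\varepsilon\}$ in $\Omega_{l_0+k}$ is comparable to

$$I_k(\varepsilon)=\int_{\Omega_{l_0}}1_{\{E\le\varepsilon\}}\,U(\omega)^k\,\varphi(\omega)\,d\omega .$$

The constants depend on $k$ but not on $\varepsilon$. By Proposition 1,

$$I_k(\varepsilon)=\varepsilon^{\lambda_{l_0+k}(q)+o(1)}.\tag{14}$$

Since $U$ is bounded, the exponent is nondecreasing in $k$.

The condition $bP(\eta)\in\Lambda(\omega)$ is semialgebraic. Applying Lemma 4 to the variables of $(b,\eta)$ one at a time shows that the constant sequence $U$ is of power type. For $k\ge1$, the $k$th power of a finite sum of nonnegative terms is comparable to the sum of their $k$th powers. Hence $(U^k)$ is of power type, and so is the integrand of $I_k$ as a function of $(\varepsilon,\omega)$. By Lemma 4 again, $(I_k)$ is of power type.

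A positive subanalytic function of one variable is comparable to a rational power of $\varepsilon$ as $\varepsilon\to0$. Therefore, for almost all small $\varepsilon$ and up to powers of $|\log\varepsilon|$, the integral $I_k(\varepsilon)$ is comparable to a finite sum $\sum_j\varepsilon^{r_j(k)}$, where the $r_j$ are fixed affine functions. Comparison with eq. (14) gives $\lambda_{l_0+k}(q)=\min_jr_j(k)$. ∎

## 5. Conclusion

For multinomial mixtures with a Dirichlet-type prior and $l\ge l(q)$, we determined the learning coefficients of almost every true distribution and of its best mixture approximation. For three categories we evaluated the thresholds in these formulas. For every true distribution, we showed that the learning coefficient is eventually affine in $l$.

Several questions remain. Theorem 1 does not cover every realizable distribution, and for the exceptional ones Theorem 3 gives the form of $\lambda_l$ but not its constants. For more than three categories, the singularities of $D$ are not classified. Machines with $l<l(q)$ are outside the present method.

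## References

[1] M. F. Atiyah, "Resolution of singularities and division of distributions," *Comm. Pure Appl. Math.*, vol.23, pp.145–150, 1970.

[2] J. Bolte, A. Daniilidis, A. S. Lewis, "Generic optimality conditions for semialgebraic convex programs," *Math. Oper. Res.*, vol.36, pp.55–70, 2011.

[3] G. Comte, J.-M. Lion, J.-P. Rolin, "Nature log-analytique du volume des sous-analytiques," *Illinois J. Math.*, vol.44, pp.884–888, 2000.

[4] A. Guha, N. Ho, X. Nguyen, "On posterior contraction of parameters and interpretability in Bayesian mixture modeling," arXiv:1901.05078, 2019.

[5] R. Lazarsfeld, *Positivity in Algebraic Geometry II*, Springer, 2004.

[6] B. G. Lindsay, "The geometry of mixture likelihoods: a general theory," *Ann. Statist.*, vol.11, pp.86–94, 1983.

[7] J.-M. Lion, J.-P. Rolin, "Théorème de préparation pour les fonctions logarithmico-exponentielles," *Ann. Inst. Fourier*, vol.47, pp.859–884, 1997.

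[8] T. Matsuda, S. Watanabe, "Weighted blowups of Kullback information and application to multinomial distributions," *Proc. NOLTA'08*, Budapest, 2008.

[9] A. Parusiński, "Lipschitz stratification of subanalytic sets," *Ann. Sci. École Norm. Sup.*, vol.27, pp.661–696, 1994.

[10] J. Rousseau, K. Mengersen, "Asymptotic behaviour of the posterior distribution in overfitted mixture models," *J. Roy. Statist. Soc. B*, vol.73, pp.689–710, 2011.

[11] S. Watanabe, *Algebraic Geometry and Statistical Learning Theory*, Cambridge University Press, 2009.

[12] S. Watanabe, "Asymptotic learning curve and renormalizable condition in statistical learning theory," arXiv:1001.2957, 2010.

[13] T. Watanabe, S. Watanabe, "Asymptotic behavior of Bayesian generalization error in multinomial mixtures," arXiv:2203.06884, 2022.

[14] K. Yamazaki, D. Kaji, "Comparing two Bayes methods based on the free energy functions in Bernoulli mixtures," *Neural Networks*, vol.44, pp.36–43, 2013.

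[15] K. Yamazaki, S. Watanabe, "Singularities in mixture models and upper bounds of stochastic complexity," *Neural Networks*, vol.16, pp.1029–1038, 2003.
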